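# A SQUARE-ROOT HORIZON LAW FOR TEMPORAL DOMAIN GENERALIZATION UNDER MARKOV DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Temporal Domain Generalization (TDG), a learner uses timestamped data from a past window of length $T_P$ to choose classifiers for a future window. How long can that future be? We answer this question for data drawn from $H$ arbitrary stationary components whose mixing probabilities follow an unknown, time-homogeneous, continuous-time Markov chain. We assume no bound on its rates, no reversibility and no spectral gap. For a class of VC dimension $v$ and $m$ independent samples with uniform timestamps, where $(vH)^2\le m\le e^{cH}$, the minimax horizon is

$$\Theta\big(T_P\sqrt{\log m/H}\big).$$

Below a constant multiple of this length, a time-sensitive selector has polynomially small excess risk. Above another constant multiple, every learner has constant excess risk on some drift. We also determine, up to constants, how the exponent of $m$ in the risk degrades with the horizon. In contrast, time-agnostic classifiers can fail at horizon $O(T_P/H)$, and assuming only linear dynamics of order $H$ limits the horizon to $O(T_P\log m/H)$. When $m$ exceeds a larger polynomial in $v$ and $H$, the optimal horizon is attained by solving one linear program per candidate model and target time, without knowing $H$.

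## 1 INTRODUCTION

A deployed model meets data that differ from its training data because time has passed. TDG methods try to anticipate the change by making the model depend on time (Nasery et al., 2021; Bai et al., 2023). Time-sensitive Weight Averaging (TWA; Anonymous), for example, trains a selector that maps a timestamp to averaging coefficients for stored snapshots. All such methods raise two questions. How far ahead can they work? How much farther is that than a model that ignores time?

In this paper we answer these questions in the mixture model used to analyze TWA, where the data come from $H$ fixed components and only their proportions move. We replace its smoothness assumption by a mechanism: members of the population move between components at unknown constant rates, as when users replace products or land changes use. This allows delayed transitions and fast oscillations.

Two examples suggest different answers. A cycle of $H$ states can still be oscillating at time $T_P$ with a period of order $T_P/H$. A path of $H$ states can hide a coming transition, but that transition is spread over a time of order $T_P/\sqrt H$. We prove that the second scale governs every chain. With polynomially many samples, whatever a chain does on shorter time scales can be forecast.

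The closest work is the analysis of TWA. Its bound contains a term of order $\rho T_F^2$, where $T_F$ is the horizon and $\rho$ bounds the acceleration of the mixing probabilities. The cycle forces $\rho\gtrsim H^2/T_P^2$, so that bound is uninformative beyond $T_P/H$, whatever the sample size. Extrapolation theorems for general linear dynamics also apply here, but we show that they cannot go beyond $T_P\log m/H$.

We make three contributions, under the sampling model of Sec. 3.

- **The horizon.** For $(vH)^2\le m\le e^{cH}$, the horizon under $H$-state Markov drift is $\Theta(T_P\sqrt{\log m/H})$. At a small fraction $\kappa$ of this length, the minimax excess risk is $m^{-1/2+\Theta(\sqrt\kappa)}$, up to explicit factors polynomial in $v$, $H$ and $\log m$ (Theorems 1 and 2).
- **A generic method.** A tuning-free linear program on past losses attains this horizon once $m\ge (vH)^C$ (Theorem 3).
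- **The value of time sensitivity.** In the worst case, it extends the horizon by a factor of order at least $\sqrt{H\log m}$ (Theorem 4).

## 2 RELATED WORK

**Learning under Drift.** Classical guarantees control the change between consecutive distributions (Bartlett, 1992; Mohri & Muñoz Medina, 2012). Kim (2026) obtains minimax rates for predicting a distribution whose particles have bounded acceleration. We assume no bound on speed or acceleration.

**Temporal Domain Generalization.** Several methods model the evolution of optimal parameters by linear, or Koopman, dynamics (Cai et al., 2024; Hoover et al., 2026; Yu et al., 2026). Markov drift is also linear, at the level of distributions. Our results show that its positivity gives a longer horizon than linearity alone.

**Extrapolation of Exponential Sums.** The Turán–Nazarov inequality bounds the growth of an exponential sum in terms of its order (Nazarov, 1993). Zhang (2026) gives the optimal growth for sparse Fourier sums. Juditsky & Nemirovski (2009) and Ostrovskii (2024) estimate solutions of unknown linear recurrences by fitting filters. Theorem 3 uses the idea from that line of work that a fitted filter commutes with an ideal one.

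**Timing in Markov Chains.** Aldous & Shepp (1987) show that the path has the least variable absorption time for a given number of states. Norris et al. (2014) bound the probability of first reaching a state at a late time. Dmitriev & Dynkin (1946) show that the cycle has the most persistent oscillation. We use a counting form of the last result as a tool (Lemma 1). We prove the form we need and claim no priority for it. The proof builds on the sector condition obtained from cycle decompositions (Mathieu, 2006) and on a comparison of eigenvalue arguments in the spirit of Horn & Steinberg (1959).

## 3 TEMPORAL DOMAIN GENERALIZATION UNDER MARKOV DRIFT

A *generator* is a real square matrix with nonnegative off-diagonal entries and zero row sums. An **$H$-state Markov drift** is a family of distributions on $\mathcal X\times\{0,1\}$ of the form

$$D_t=\sum_{h=1}^H (we^{tQ})_h\,D^{(h)},\qquad t\ge0 .$$

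The probability row vector $w$, the generator $Q$ and the components $D^{(h)}$ are arbitrary and unknown.

The learner receives $m$ independent pairs $(t_i,z_i)$, with $t_i$ uniform on $[0,T_P]$ and $z_i\sim D_{t_i}$. It never sees component indices. It outputs a classifier $\hat\theta(t)$ for each $t\in[T_P,T_P+T_F]$.

Let $\Theta$ be a class of classifiers of VC dimension $v\ge1$, with the usual measurability conventions. For TWA, $\Theta$ is the set of weight averages of fixed snapshots, and $\hat\theta(\cdot)$ is the selector. Write $\ell_\theta(z)$ for the 0-1 loss and $L_t(\theta)$ for its mean under $D_t$. The excess risk and its minimax value are

$$\mathrm{Exc}(t)=L_t(\hat\theta(t))-\inf_{\theta\in\Theta}L_t(\theta),\qquad
\mathcal R^*=\inf_{\text{learners}}\ \sup_{\text{drifts}}\ \mathbb E\,\frac1{T_F}\int_{T_P}^{T_P+T_F}\mathrm{Exc}(t)\,dt .$$

Throughout, $H\ge3$ and $0<T_F\le T_P$. The letters $c,C$ denote positive absolute constants. We rescale time so that $T_P=1$, and put

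$$\Delta=T_F/T_P,\qquad \kappa=\Delta\sqrt{H/\log m}.$$

Secs. 3.1 and 3.2 describe two selectors, and Sec. 3.3 states their guarantees.

### 3.1 Selecting Models by Forecasting Their Risks

Call $a(t)=we^{tQ}f$ an **$H$-state signal** if $w,Q$ are as above and $f\in[-1,1]^H$. Under Markov drift, every risk curve $t\mapsto L_t(\theta)$ is such a signal.

Let $\mathcal N$ be a smallest set of $H$-state signals that approximates every $H$-state signal within $1/m$, uniformly on $[1/2,1]$. The first selector is the plug-in rule

$$\hat a_\theta\in\arg\min_{g\in\mathcal N}\sum_{i:\,t_i\ge1/2}\big(g(t_i)-\ell_\theta(z_i)\big)^2,\qquad \hat\theta(t)\in\arg\min_{\theta\in\Theta}\hat a_\theta(t).\tag{1}$$

### 3.2 Forecasting by Linear Programming

Let $p=\lceil m^{1/3}\rceil$ and $n=4p$. For a model $\theta$, form the binned losses

$$\hat a_j=\frac nm\sum_{i:\ (j-1)/n<t_i\le j/n}\ell_\theta(z_i),\qquad 1\le j\le n .$$

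For a target time $t\in[1,5/4]$, put $d=\lfloor n(t-1)\rfloor$ and solve

$$\min_{g\in\mathbb R^p}\ \max_{3p<j\le n}\Big|\hat a_j-\sum_{k=0}^{p-1}g_k\hat a_{j-d-k}\Big|+\frac{\|g\|_1}{n}.\tag{2}$$

The forecast of $L_t(\theta)$ is $\sum_kg_k\hat a_{n-k}$. The second selector returns a model whose forecast is within $1/m$ of the infimum. It uses neither $H$ nor $v$. For finite $\Theta$, it runs in time polynomial in $m$ and $|\Theta|$, given the losses.

### 3.3 Theoretical Analysis

**Theorem 1.** *Let $H\le m\le e^H$. Suppose that some $H$-state Markov drift is within total variation distance $\eta\ge0$ of $D_t$ at every $t\in[0,1+\Delta]$. Then selector (1) satisfies*

$$\mathbb E\sup_{t\in[1,1+\Delta]}\mathrm{Exc}(t)\le C(\log m)^{3/2}H^{1/4}\Big(\sqrt{\tfrac{v+\sqrt H}{m}}+\eta\Big)\,m^{C\sqrt\kappa}.$$

**Theorem 2.** *Let $(vH)^2\le m\le e^{cH}$, and let $\Theta$ be any class of VC dimension $v$. If $\kappa\ge20$, then $\mathcal R^*\ge1/32$. If $\kappa\le20$, then*

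$$\mathcal R^*\ge c(\log m)^{-1/4}H^{1/4}\sqrt{v/m}\;m^{c\sqrt\kappa}.$$

*Both bounds also hold for learners that output classifiers outside $\Theta$.*

**Corollary (horizon law).** *In the range of Theorem 2, $\mathcal R^*\le Cm^{-1/5}$ if $T_F\le cT_P\sqrt{\log m/H}$, and $\mathcal R^*\ge1/32$ if $T_F\ge20\,T_P\sqrt{\log m/H}$.*

This follows because $H^{1/4}(v+\sqrt H)^{1/2}\le\sqrt{2vH}\le\sqrt2\,m^{1/4}$ in that range. If also $v\ge\sqrt H$ and $\kappa\le(\log m)^{-2}$, the two theorems identify $\mathcal R^*$ as $(v\sqrt H/m)^{1/2}$ up to logarithmic factors.

**Theorem 3.** *Let $H\le m\le e^H$ and $\Delta\le1/4$. Under every $H$-state Markov drift, the selector of Sec. 3.2 satisfies*

$$\mathbb E\sup_{t\in[1,1+\Delta]}\mathrm{Exc}(t)\le CvH^5(\log m)^3\,m^{-1/3+C\sqrt\kappa}.$$

Both upper bounds rest on one extrapolation inequality, Lemma 5. We construct a stable causal filter of order $O(\sqrt{H\log m})$ that nearly annihilates a signal from time $1$ to time $4$. Inverting the filter bounds the future of the signal by its past. All proofs are in Appendix B.

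## 4 COMPARISON WITH BASELINES

We compare with two baselines. The first ignores time. The second uses only the linearity of the dynamics.

**Theorem 4.** *Let $\Theta$ be any class with $v\ge1$, and let $m\ge4$.*

*(i) If $\Delta\ge C/H$, there is an $H$-state Markov drift on which every fixed classifier has average excess risk at least $c$ over the future window. This includes classifiers chosen with full knowledge of the drift.*

*(ii) Suppose that $D_t$ is only known to satisfy a homogeneous linear differential equation with constant coefficients, of order at most $H$. If $\Delta\ge C\log m/H$, the minimax excess risk is at least $1/32$.*

In the range of Theorem 2, the worst-case horizons are therefore as follows.

| Drift | Model | Horizon $T_F/T_P$ |
|---|---|---|
| $H$-state Markov | time-agnostic | $O(1/H)$ |
| linear, order $H$ | time-sensitive | $O(\log m/H)$ |
| $H$-state Markov | time-sensitive | $\Theta(\sqrt{\log m/H})$ |

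## 5 CONCLUSION

We determined the horizon of TDG under Markov drift up to absolute constants, for sample sizes from $(vH)^2$ to $e^{cH}$. Time sensitivity extends the horizon by a polynomial factor in $H$. More data extend it only as $\sqrt{\log m}$, whereas a longer observation window extends it proportionally.

**Limitations.** The rates must be constant in time, up to the error $\eta$ in Theorem 1, and the samples must be independent. Selector (1) is not efficient. The linear program has a slower rate and is efficient only for explicitly listed candidates. The polynomial prefactors in Theorems 1 and 2 do not match when $v\ll\sqrt H$. We do not analyze the gradient-trained selector network of TWA.

## REFERENCES

D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.

Anonymous. Time-sensitive weight averaging for practical temporal domain generalization. Manuscript under review.

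G. Bai, C. Ling, and L. Zhao. Temporal domain generalization with drift-aware dynamic neural networks. In *ICLR*, 2023.

P. Bartlett. Learning with a slowly changing distribution. In *COLT*, 1992.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

Z. Cai et al. Continuous temporal domain generalization. In *NeurIPS*, 2024.

N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.

C. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE*, 1946.

R. Hoover, J. James, P. May, and K. Caudle. Koopman operator identification of model parameter trajectories for temporal domain generalization. arXiv:2603.26923, 2026.

A. Horn and R. Steinberg. Eigenvalues of the unitary part of a matrix. *Pacific J. Math.*, 1959.

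A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I. *Appl. Comput. Harmon. Anal.*, 2009.

M. Kim. Predicting future distributions by time-weighted matching. arXiv:2606.07325, 2026.

P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Ann. Probab.*, 2006.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *ALT*, 2012.

A. Nasery, S. Thakur, V. Piratla, A. De, and S. Sarawagi. Training for the future. In *NeurIPS*, 2021.

F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.

J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

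H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

E. Yu, X. Yang, W. Duan, G. Zhang, and J. Lu. FreKoo++: Learning continuous spectral dynamics for temporal domain generalization. arXiv:2608.22224, 2026.

R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.

## A APPENDIX

Sec. B.1 fixes notation. In Sec. B.2, Lemmas 1–4 lead to the extrapolation inequality of Lemma 5, and Lemmas 6–8 supply the statistical tools. Secs. B.3–B.6 prove Theorems 1–4.

## B THEORETICAL ANALYSIS

### B.1 Definitions and Standard Facts

Eigenvalues are counted with algebraic multiplicity. For matrices, $\|\cdot\|$ is the maximum absolute row sum. We write $R(s)=(s-Q)^{-1}$. Since $e^{tQ}$ is stochastic, $\|R(s)\|\le1/\mathrm{Re}\,s$ for $\mathrm{Re}\,s>0$.

If $a$ is an $H$-state signal, so is $t\mapsto a(t_0+\lambda t)$ for $t_0\ge0$ and $\lambda>0$. Half the difference of two $H$-state signals is a $2H$-state signal, obtained from a block-diagonal generator.

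We use two standard results.

- **Sign patterns** (Warren, 1968; Pollack & Roy, 1993). Any $p$ real polynomials of degree at most $d$ in $k$ variables realize at most $(Cdp)^k$ sign vectors in $\{-,0,+\}^p$.
- **Talagrand's inequality** (Bousquet, 2002). Let $P_m$ be the empirical measure of $m$ independent draws from $P$. Let $Y=\sup_F|(P_m-P)F|$ over a class of functions bounded by $b$ and with variances at most $\sigma^2$. With probability at least $1-e^{-\beta}$, we have $Y\le C(\mathbb EY+\sigma\sqrt{\beta/m}+b\beta/m)$.

### B.2 Lemmas

We begin by showing that few eigenvalues lie at a small angle from the imaginary axis.

**Lemma 1.** *For $\alpha>0$, a generator $Q$ on $n$ states has at most $128\alpha n$ eigenvalues with $|\mathrm{Re}\,\lambda|<\alpha|\mathrm{Im}\,\lambda|$.*

*Proof.* We may assume $\alpha\le1/2$. The condition is open, so after a small perturbation we may also assume that $Q$ is irreducible, with stationary law $\pi$.

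The flow $\pi(x)Q(x,y)$, $x\ne y$, is a circulation. It is therefore a sum of simple directed cycles $\gamma$ with weights $c_\gamma>0$. For an edge $e=(x,y)$, let $d_ef=f(y)-f(x)$. Then

$$q(f):=\langle f,-Qf\rangle_\pi=-\sum_\gamma c_\gamma\sum_{e=(x,y)\in\gamma}\overline{f(x)}\,d_ef .$$

Consider a run of $\ell$ consecutive edges whose increments $d_1,\dots,d_\ell$ sum to zero. Its contribution, before the weight $c_\gamma$, is $-\sum_{j<i}\bar d_jd_i$. This has

$$\text{real part }\ \tfrac12\sum_i|d_i|^2\qquad\text{and modulus at most }\ \tfrac{\ell-1}2\sum_i|d_i|^2.\tag{3}$$

In particular, $\mathcal E(f):=\mathrm{Re}\,q(f)=\frac12\sum_\gamma c_\gamma\sum_{e\in\gamma}|d_ef|^2$, which vanishes only on constants.

*Step 1.* Let $U$ be a subspace of dimension $k\ge1$ that contains no nonzero constant. Suppose $\mathrm{Im}\,q\ge\beta\mathcal E$ on $U$, with $\beta>0$. We claim that $\beta\le8n/k$.

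Let $\tau_e$ be the squared norm of the functional $d_e$ on $(U,\mathcal E)$. Summing over an orthonormal basis gives $\frac12\sum_\gamma c_\gamma\sum_{e\in\gamma}\tau_e=k$.

Mark each state independently with probability $p=k/(2n)$. Cut each cycle at its marked states, leaving unmarked cycles whole. Let $\ell(e,\gamma)$ be the length of the piece containing $e$. The runs of unmarked states before and after $e$ each have mean length at most $1/p$. Hence $\mathbb E[\ell(e,\gamma)-1]\le2/p$.

Let $U'\subseteq U$ consist of the functions that vanish on all marked states. For these functions, (3) applies to every piece. Summing over an $\mathcal E$-orthonormal basis of $U'$ gives

$$\beta\dim U'\le\tfrac12\sum_\gamma c_\gamma\sum_{e\in\gamma}(\ell(e,\gamma)-1)\tau_e .$$

Since $\mathbb E\dim U'\ge k-pn=k/2$, taking expectations gives $\beta k/2\le2k/p$. This proves the claim.

*Step 2.* Suppose $-Q$ has $k\ge1$ eigenvalues $\mu_j$ with $\mathrm{Im}\,\mu_j>0$ and $\mathrm{Re}\,\mu_j<\alpha\,\mathrm{Im}\,\mu_j$. The sum of their generalized eigenspaces contains no nonzero constant. In a $\pi$-orthonormal basis of this space, $-Q$ has matrix $S+iJ$, where $S$ is positive definite and $J$ is Hermitian.

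Let $\beta_j$ be the eigenvalues of $S^{-1/2}JS^{-1/2}$. For $u\in[0,1]$, the spectrum of $S+iuJ$ lies in the open right half-plane, and $\det(S+iuJ)=\det S\prod_j(1+iu\beta_j)$. By continuity from $u=0$,

$$\sum_j\arctan\beta_j=\sum_j\arg\mu_j>k(\pi/2-\alpha).$$

So at least $k/2$ of the $\beta_j$ exceed $\cot2\alpha\ge1/(4\alpha)$. Step 1 gives $1/(4\alpha)\le16n/k$, that is, $k\le64\alpha n$. Complex conjugation handles the lower half-plane. □

The count is stable under complex perturbations, which lets us control resolvents.

**Lemma 2.** *Let $Q$ be a generator on $H$ states, and let $V$ be a complex matrix with $\|V\|\le b$, where $b>0$. Every eigenvalue $\zeta$ of $Q+V$ has $\mathrm{Re}\,\zeta\le b$. For $\alpha>0$, at most $640\alpha H$ of them satisfy $2b-\mathrm{Re}\,\zeta<\alpha|\mathrm{Im}\,\zeta|$. Moreover, every $H$-state signal satisfies*

$$|a'(t)|\le CH^2/t.\tag{4}$$

*Proof.* The first statement follows from Gershgorin's theorem.

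Write $V=\sum_{r=0}^3i^rV_r$ with entrywise nonnegative $V_r$ and $\|\sum_rV_r\|\le2b$. On $[H]\times\mathbb Z_4$ define

$$(\tilde QF)(x,j)=\sum_yQ(x,y)F(y,j)+\sum_{r,y}V_r(x,y)F(y,j+r)-2bF(x,j).$$

Its off-diagonal entries are nonnegative and its row sums are nonpositive. Adding an absorbing state makes it a generator on at most $5H$ states. On functions $F(x,j)=i^jf(x)$ that vanish at the absorbing state, it acts as $Q+V-2b$. Lemma 1 gives the count.

Now let $\mathrm{Im}\,s\ne0$, $b=|\mathrm{Im}\,s|/(3000H)$ and $-b\le\mathrm{Re}\,s\le0$. The count with $\alpha=1/(700H)$ shows that $s$ is not an eigenvalue of any $Q+V$ with $\|V\|\le b$. If some $f\ne0$ had $\|(s-Q)f\|_\infty\le b\|f\|_\infty$, a rank-one $V$ of norm at most $b$ would make $s$ an eigenvalue. Hence $\|R(s)\|\le1/b$.

The pole of $R$ at zero is simple. So all poles of $sR(s)$ lie to the left of the rays $s=y(\pm i-1/(3000H))$, $y\ge0$. Integrating $se^{ts}R(s)$ along these rays gives

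$$\|Qe^{tQ}\|\le CH\int_0^\infty e^{-ty/(3000H)}\,dy\le CH^2/t .\qquad\square$$

For $A\ge1$, divide the strip $-2A\le\mathrm{Re}\,s\le A$ into the boxes

$$B_j=\{s:\ -2A\le\mathrm{Re}\,s\le A,\ |\mathrm{Im}\,s-jA|\le A/2\},\qquad j\in\mathbb Z .$$

Every point of $B_j$ is within $2.1A$ of $ijA$. We next show that on most boxes the resolvent is moderate, apart from nearby poles.

**Lemma 3.** *One can declare at most $C(\sqrt{H/A}+1)$ boxes bad, and the rest good, so that the following hold. At most $C\sqrt{HA}$ eigenvalues of $Q$ are within distance $A$ of the union of the good boxes. For every non-eigenvalue $s$ in a good box and all states $x,y$,*

$$|R(s)_{xy}|\le CHe^{A/4}\prod_{\lambda:\,|s-\lambda|<A}\frac{A}{|s-\lambda|},\tag{5}$$

*where $\lambda$ ranges over the eigenvalues of $Q$.*

*Proof.* Let $u,g\in\mathbb C^H$ have independent entries, uniform on the unit circle. Put $V=(A/H)gu^\top$, so that $\|V\|=A$. Define

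$$G(s)=\frac{\det(s-Q-V)}{\det(s-Q)}=1-\frac AH\,u^\top R(s)g .$$

For $\mathrm{Re}\,s\ge2A$ we have $|G(s)-1|\le1/2$. Also, $G$ is affine in each random entry. Jensen's formula gives $\mathbb E\log|b_0+b_1\xi|=\log\max(|b_0|,|b_1|)$ for $\xi$ uniform on the circle. Applying this to one entry at a time yields

$$\mathbb E\log|G(s)|\ge\log\big((A/H)|R(s)_{xy}|\big).\tag{6}$$

For an upper bound, consider the third difference

$$\psi(z)=\log|z|-3\log|z+6A|+3\log|z+12A|-\log|z+18A| .$$

For $\mathrm{Re}\,z\ge-3A$,

$$\psi(z)=-\log^+(A/|z|)+O\big((1+|z|/A)^{-3}\big).\tag{7}$$

Indeed, if $|z|\ge36A$, the third derivative of $h\mapsto\log|z+h|$ is $O(|z|^{-3})$ on $[0,18A]$. If $|z|<36A$, the three shifted moduli lie in $[3A,54A]$.

For $s$ in the strip, the points $s+6A$, $s+12A$ and $s+18A$ have real part at least $4A$, so $\log|G|=O(1)$ there. With $\zeta$ ranging over the eigenvalues of $Q+V$, we obtain

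$$\log|G(s)|=O(1)+\sum_\zeta\psi(s-\zeta)-\sum_\lambda\psi(s-\lambda).$$

Let $N_j=\mathbb E\sum_\xi(1+|ijA-\xi|/A)^{-3}$, where $\xi$ ranges over all $2H$ eigenvalues of the two matrices. By (6) and (7), for $s\in B_j$,

$$\log\big((A/H)|R(s)_{xy}|\big)\le C+C_0N_j+\sum_\lambda\log^+\frac A{|s-\lambda|}.\tag{8}$$

We claim that $\sum_{|j|\ge J}N_j\le CH/J$ for every integer $J\ge1$. For an eigenvalue $\xi$, put $d=2-\mathrm{Re}\,\xi/A\ge1$ and $h=\mathrm{Im}\,\xi/A$. Then $1+|ijA-\xi|/A\ge c(d+|j-h|)$.

- Each $\xi$ with $|h|\le J/2$ contributes $O(J^{-2})$, for a total of $O(H/J^2)$.
- Each other $\xi$ contributes $O(d^{-2})$. By Lemma 2 with $b=A$ and $\alpha=2^{r+2}/J$, at most $C2^rH/J$ of them have $d\in[2^r,2^{r+1})$. Their total is at most $C\sum_{r\ge0}2^{-r}H/J$.

This proves the claim.

Take $J=\lceil\sqrt{H/A}\rceil$. Call $B_j$ bad if $|j|<J$ or $C_0N_j>A/4$. There are at most $2J+CH/(JA)$ bad boxes, and (8) gives (5) on the others. An eigenvalue of $Q$ within distance $A$ of a good box $B_j$ contributes at least $c$ to $N_j$. So there are at most $CH/J\le C\sqrt{HA}$ such eigenvalues. □

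From now on, $A\ge C_1\log(2H)$ for a large absolute constant $C_1$. Let $Z$ be the multiset consisting of

- the eigenvalues within distance $A$ of a good box, and
- $\lceil50A\rceil$ copies of $ijA$ for each bad box $B_j$.

Its points have nonpositive real part, and

$$|Z|\le\Lambda:=\lceil C(\sqrt{HA}+A)\rceil .$$

To make contour integrals converge, we smooth the signal slightly. Put $M=e^{A/4}$, so that $M\ge4A$, and set $a(t)=0$ for $t<0$. Let $\tilde a(t)=\mathbb E\,a(t-U)$, where $U$ has density $M^2ue^{-Mu}$ on $u>0$. The Laplace transform of $\tilde a$ is

$$\Gamma(s)=\Big(\frac M{s+M}\Big)^2wR(s)f .$$

Using (4) when $U\le t/2$ and Markov's inequality otherwise, we get $|\tilde a(t)-a(t)|\le\min\{2,CH^2/(Mt)\}$. Consequently,

$$\|\tilde a-a\|_{L^2[0,1]}\le e^{-A/10},\qquad\sup_{t\ge1}|\tilde a(t)-a(t)|\le e^{-A/10}.\tag{9}$$

**Lemma 4.** *Let $\Phi$ be holomorphic in a neighborhood of the half-plane $\mathrm{Re}\,s\ge-8A$. Suppose that $\Phi$ vanishes on $Z$ with multiplicity, and that $|\Phi(s)|\le\max\{e^{\mathrm{Re}\,s},e^{4\mathrm{Re}\,s}\}$ on that half-plane. Then*

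$$\Big|\frac1{2\pi i}\int_{\mathrm{Re}\,s=A}\Phi(s)\Gamma(s)\,ds\Big|\le e^{-A/4}.$$

*Proof.* The integrand is holomorphic on each good box, so we may replace the right side of that box by its other three sides. Sides shared by two good boxes cancel. The integrand decays at infinity in the strip. The resulting contour consists of left sides of good boxes, right sides of bad boxes, and horizontal sides shared by a good and a bad box.

For a disc of radius $r$ about $s$ inside the half-plane, Jensen's formula gives

$$|\Phi(s)|\le\max_{|s'-s|=r}|\Phi(s')|\prod_{z\in Z:\,|z-s|<r}\frac{|z-s|}r.\tag{10}$$

On the left side of a good box, take $r=A$. The maximum is at most $e^{-A}$, and the product cancels the product in (5). Hence $|\Phi(s)\,wR(s)f|\le CH^2e^{-3A/4}$.

On a side of a bad box, take $r=6A$. The maximum is at most $e^{28A}$, and the copies of $ijA$ contribute a factor of at most $2^{-50A}$. On a right side we have $\|R(s)\|\le1$. On a horizontal side (5) applies, and its product is again cancelled. The same bound follows in both cases.

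The integral of $|M/(s+M)|^2$ along the contour is $O(M)$. The total is thus at most $CH^2e^{-A/2}\le e^{-A/4}$. □

We can now bound the future of a signal by its past.

**Lemma 5 (extrapolation).** *For $A\ge C_1\log(2H)$, $0<\Delta\le3$ and every $H$-state signal $a$,*

$$\sup_{t\in[1,1+\Delta]}|a(t)|\le C\sqrt{A\Lambda}\;e^{8\sqrt{A\Lambda\Delta}}\big(\|a\|_{L^2[0,1]}+e^{-A/10}\big).$$

*Proof.* Define

$$E(s)=\prod_{z\in Z}\frac{s-z}{s-z+16A}.$$

This function is holomorphic with $|E|\le1$ on $\mathrm{Re}\,s\ge-8A$. The function $E-1$ is the Laplace transform of an exponentially decaying kernel $k$ on $[0,\infty)$. So $\mathcal Tg=g+k*g$ is a causal contraction of $L^2[0,\infty)$. Laplace inversion and Lemma 4, with $\Phi(s)=e^{ts}E(s)$, give

$$|\mathcal T\tilde a(t)|\le e^{-A/4}\qquad(1\le t\le4).\tag{11}$$

Put $b=\tilde a\mathbf 1_{[1,\infty)}$ and $r=\mathbf 1_{[1,4]}\mathcal Tb$. Since $\mathcal Tb=\mathcal T\tilde a-\mathcal T(\tilde a\mathbf 1_{[0,1)})$,

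$$\|r\|_2\le\|\tilde a\|_{L^2[0,1]}+2e^{-A/4}.$$

The inverse of $\mathcal T$ is causal, so $b=\mathcal T^{-1}r$ on $[1,4]$. For $\mathrm{Re}\,s\ge y>0$, its transfer function satisfies

$$|1/E(s)|=\prod_{z\in Z}\Big|1+\frac{16A}{s-z}\Big|\le e^{16A\Lambda/y}.$$

Apply Plancherel's theorem with weight $e^{-y(t-1)}$ and $y=4\sqrt{A\Lambda/\Delta}$. This gives

$$\|\tilde a\|_{L^2[1,1+\Delta]}\le e^{y\Delta+16A\Lambda/y}\|r\|_2=e^{8\sqrt{A\Lambda\Delta}}\|r\|_2.\tag{12}$$

It remains to pass to a pointwise bound. On the imaginary axis, $|E|\le1$ implies $|1-E|^2\le2\,\mathrm{Re}(1-E)$. At infinity, $1-E(s)=16A|Z|/s+O(|s|^{-2})$. Closing the contour in the right half-plane gives $\int\mathrm{Re}(1-E(i\omega))\,d\omega=16\pi A|Z|$. Hence $\|k\|_2^2\le16A\Lambda$.

By (11) and Cauchy–Schwarz, for $t\in[1,1+\Delta]$,

$$|\tilde a(t)|\le e^{-A/4}+4\sqrt{A\Lambda}\,\|\tilde a\|_{L^2[0,1+\Delta]} .$$

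Combining this with (12) and (9) proves the lemma. □

In the applications, $H\le m\le e^H$ and $A=C_2\log m$. We choose $C_2$ so that $A\ge C_1\log(4H)$ and $e^{-A/10}\le1/(40m)$. For signals with $H$ or $2H$ states we then have

$$\Lambda\le C\sqrt{H\log m},\qquad\sqrt{A\Lambda}\le CH^{1/4}(\log m)^{3/4},\qquad\sqrt{A\Lambda\Delta}\le C\sqrt\kappa\,\log m.\tag{13}$$

The next two lemmas control estimation on the past window.

**Lemma 6.** *If $H\le m\le e^H$, then $\log|\mathcal N|\le C\sqrt H(\log m)^{3/2}$.*

*Proof.* By rescaling, we may work on $[1,2]$. For a given signal, let $W$ be the span of the functions $t^re^{zt}$, where $z\in Z$ and $r$ is less than the multiplicity of $z$.

Let $\nu$ be a complex measure on $[1,2]$ of total variation at most one that annihilates $W$. Lemma 4 applies to $\Phi(s)=\int e^{ts}d\nu(t)$ and gives $|\int\tilde a\,d\nu|\le e^{-A/4}$. By Hahn–Banach and (9), $a$ is uniformly within $1/(20m)$ of the real part of an element of $W$.

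Take a uniform grid with $N=\lceil CH^2m\rceil$ steps. The grid values of this approximant obey a real monic linear recurrence of order $2\Lambda$. They are therefore fixed polynomials of degree at most $N+1$ in $4\Lambda$ real variables, namely the coefficients and the initial values.

Compare each grid value with every multiple of $1/(10m)$ in $[-2,2]$. The sign-pattern bound allows at most $m^{C\Lambda}$ outcomes. Two signals with the same outcome differ by at most $1/(5m)$ on the grid. By (4), they differ by at most $1/m$ on $[1,2]$. Keep one signal for each outcome that occurs. □

**Lemma 7.** *Fix measurable $u:[0,1]\to[-2,2]$ and $b:[0,1]\to[-1,1]$. For $\beta>0$, put $\delta^2=(v\log m+\beta)/m$. With probability at least $1-e^{-\beta}$,*

$$\sup_{\theta\in\Theta}\big|(P_m-P)\big[u(t)(\ell_\theta(z)-b(t))\big]\big|\le C(\|u\|_2\,\delta+\delta^2).$$

*Proof.* The functions are bounded by $2|u(t)|$. By Sauer's lemma, they have at most $(m+1)^v$ restrictions to the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by $C\|u\|_2\sqrt{v\log m/m}$. Now apply Talagrand's inequality. □

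Our last lemma is an instance of Assouad's method.

**Lemma 8.** *Let $a:[0,2]\to[-1,1]$ satisfy $\|a\|_{L^2[0,1]}^2\le v/(4m)$, and let $\Theta$ shatter $x_1,\dots,x_v$. For $\sigma\in\{\pm1\}^v$, let $D_t^\sigma$ draw $x_j$ uniformly and give it label $1$ with probability $\frac12+\frac14\sigma_ja(t)$. For uniformly random $\sigma$, every learner has $\mathbb E\,\mathrm{Exc}(t)\ge|a(t)|/8$ at every future time $t$. If $a$ is an $H$-state signal, each $D^\sigma$ is an $H$-state Markov drift.*

*Proof.* Bounding KL divergence by $\chi^2$ divergence shows that flipping one $\sigma_j$ changes the law of the sample by at most $\frac{4m}{3v}\|a\|_{L^2[0,1]}^2\le\frac13$ in KL divergence. By Pinsker's inequality, the total variation distance is below $1/2$.

So, when $a(t)\ne0$, the learner gives $x_j$ the non-Bayes label with probability at least $1/4$. Each such error costs $|a(t)|/(2v)$, and $\Theta$ contains a Bayes classifier. Summing over $j$ gives the bound.

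If $a(t)=we^{tQ}f$, let component $h$ use the label probabilities $\frac12+\frac14\sigma_jf_h$. □

### B.3 Proof of Theorem 1

Write $\|\cdot\|$ for the norm of $L^2[1/2,1]$, and put $\delta^2=(v\log m+\log(m|\mathcal N|^2))/m$. By Lemma 6,

$$\delta\le C(\log m)^{3/4}\sqrt{(v+\sqrt H)/m}.$$

For each pair $g,g'\in\mathcal N$, apply Lemma 7 with $u=(g-g')\mathbf 1_{[1/2,1]}$ and $b=(g+g')/2$. All these bounds hold together with probability at least $1-1/m$. We work on that event.

Fix $\theta$ and write $L$ for its risk curve. Let $a_\theta$ be its risk curve under the approximating Markov drift, so that $|L-a_\theta|\le\eta$. Choose $g'\in\mathcal N$ with $\|g'-L\|\le\eta+1/m$, and take $g=\hat a_\theta$.

The difference between the squared losses of $g$ and $g'$ is $-2u(\ell_\theta-b)$. Its empirical mean is nonpositive, and its expectation is $\|g-L\|^2-\|g'-L\|^2$. Therefore

$$\|g-L\|^2\le\|g'-L\|^2+C\delta\big(\|g-L\|+\|g'-L\|\big)+C\delta^2 .$$

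It follows that $\|\hat a_\theta-a_\theta\|\le C(\delta+\eta)$.

The function $t\mapsto\frac12(\hat a_\theta-a_\theta)(\frac{1+t}2)$ is a $2H$-state signal. Lemma 5 with horizon $2\Delta$, together with (13), gives

$$\sup_{t\in[1,1+\Delta]}|\hat a_\theta(t)-L_t(\theta)|\le CH^{1/4}(\log m)^{3/4}m^{C\sqrt\kappa}(\delta+\eta).$$

This holds for all $\theta$ simultaneously, so $\mathrm{Exc}(t)$ is at most twice the right side. The exceptional event adds at most $1/m$ to the expectation. □

### B.4 Proof of Theorem 2

We take the constant in $m\le e^{cH}$ to be sufficiently small, and at most $1/1600$. The assumed range then forces $H$ and $m$ to exceed any fixed constant.

Use the path $0\to1\to\dots\to H-1$, with rate $q=H/8$ and initial state $0$. Its state at time $t$ is $\min(N_t,H-1)$, where $N_t$ is Poisson with mean $qt$.

**Case $\kappa\ge20$.** Let $f_h=\mathbf 1\{h>q(1+\Delta/4)\}$. We have $e^{-q\Delta^2/48}=m^{-\kappa^2/384}\le1/m$. Poisson Chernoff bounds thus give $a(t)\le1/m$ for $t\le1$, and $a(t)\ge1-1/m$ for $t\ge1+\Delta/2$. Lemma 8 yields $\mathcal R^*\ge1/32$.

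**Case $\kappa\le20$.** We use a variant of the Chebyshev window of Dolph (1946). With $T_n$ the Chebyshev polynomial of degree $n\ge1$, put

$$z(u)=(1-u^2)e^{-u^2/2},\qquad F(u)=e^{-u^2/2}\,\frac{T_n(1+z(u))}{T_n(2)}.$$

For $|u|\ge1$ we have $1+z(u)\in[0,1]$. For $r\in[0,1]$ we have $z(-1+r)\ge r/2$. Also, $T_n(1+z)\ge\frac12(1+\sqrt{2z})^n$ for $z\ge0$. Hence

$$|F(u)|\le\frac{e^{-u^2/2}}{T_n(2)}\quad(|u|\ge1),\qquad F(-1+r)\ge\frac{e^{n\sqrt r/2}}{4T_n(2)}\quad(0\le r\le1).\tag{14}$$

The function $z$ is the characteristic function of the density $y^2e^{-y^2/2}/\sqrt{2\pi}$. The moment generating function of this density is $(1+\lambda^2)e^{\lambda^2/2}\le e^{3\lambda^2/2}$. The polynomial $T_n(1+z)$ has nonnegative coefficients in $z$, because all its roots are negative. Therefore $F$ is the characteristic function of a symmetric random variable $\xi$ with $\mathbb Ee^{\lambda\xi}\le e^{2n\lambda^2}$. In particular,

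$$\mathbb Ee^{\xi^2/(16n)}\le\sqrt2.\tag{15}$$

Set $\omega=\frac1{40}\sqrt{H/\log m}\ge1$ and $W=4\sqrt{m/(v\omega)}$. Then $4m^{1/4}\le W\le4\sqrt m$. Let $n$ be the least integer with $T_n(2)\ge W$. Since $e^n/2\le T_n(2)\le4T_{n-1}(2)$, we have

$$T_n(2)\le4W,\qquad\tfrac16\log m\le n\le3\log m,\qquad\omega^2\le H/(512n).$$

For integers $h\ge0$, define the real numbers

$$f_h=\mathbb E\big[e^{-i\xi(\omega+1)}(1+i\omega\xi/q)^h\big].$$

For $h\le H$, (15) gives $|f_h|\le\mathbb Ee^{32\omega^2\xi^2/H}\le\sqrt2$. So $a(t)=\frac12\mathbb Ef_{\min(N_t,H-1)}$ is an $H$-state signal.

For $t\le2$, the Poisson generating function gives

$$\mathbb Ef_{N_t}=F(\omega(t-1)-1),\qquad\mathbb E\big[|1+i\omega\xi/q|^{2N_t}\,\big|\,\xi\big]\le e^{16\omega^2\xi^2/H},$$

and $\Pr(N_t\ge H)\le e^{H/4}2^{-H}\le e^{-2H/5}$. By Cauchy–Schwarz and (15),

$$\big|a(t)-\tfrac12F(\omega(t-1)-1)\big|\le2e^{-H/5}\le2m^{-2}\qquad(0\le t\le2).$$

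The first part of (14) now gives

$$\|a\|_{L^2[0,1]}\le\frac1{2W\sqrt\omega}+2m^{-2}\le\tfrac12\sqrt{v/m}.$$

For $t\in[1+\Delta/2,1+\Delta]$, the number $r=\omega(t-1)$ lies in $[\kappa/80,1]$. The second part of (14) gives $a(t)\ge c\sqrt{v\omega/m}\;m^{c\sqrt\kappa}$ there. Lemma 8 completes the proof. □

### B.5 Proof of Theorem 3

We may assume $v\log m\le m^{1/3}$, since otherwise the bound is trivial. Write $a_j=L_{j/n}(\theta)$, and put $\delta=C(H^2+\sqrt{v\log m})/n$. Apply Lemma 7 to the indicator of each bin, and use (4) for the bias. With probability at least $1-1/m$,

$$|\hat a_j-a_j|\le\delta\qquad\text{for all }\theta\text{ and all }p<j\le n .$$

**An ideal filter.** For real $f$, write $a_j^f=we^{jQ/n}f$. Apply Lemma 5 with the window $[1/4,1/2]$ rescaled to $[0,1]$. Bound the $L^2$ norm by the supremum, and use (4) between grid points. By (13), with $B=CH^{1/4}(\log m)^{3/4}m^{C\sqrt\kappa}\ge1$,

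$$|a^f_{2p+d}|\le B\max_{p<j\le2p}|a_j^f|+B\delta\|f\|_\infty .$$

By Hahn–Banach, a linear functional dominated by a sum of two seminorms splits into two functionals, one dominated by each. So there is $g^\circ\in\mathbb R^p$ with $\|g^\circ\|_1\le B$ and

$$\Big|a^f_{2p+d}-\sum_kg^\circ_ka^f_{2p-k}\Big|\le B\delta\|f\|_\infty\qquad\text{for all }f.$$

Replacing $f$ by $e^{lQ/n}f$, with $l\ge0$, shifts the indices and does not increase $\|f\|_\infty$. Hence the residuals $r^\circ_j=a_j-\sum_kg^\circ_ka_{j-d-k}$ satisfy $|r^\circ_j|\le B\delta$ for all $j\ge2p+d$.

**The fitted filter.** The objective (2) at $g^\circ$ is at most $4B\delta$. So its minimizer $g$ has $\|g\|_1\le4Bn\delta$. The residuals $r_j=a_j-\sum_kg_ka_{j-d-k}$ satisfy

$$|r_j|\le4B\delta+(1+\|g\|_1)\delta\le CBn\delta^2\qquad(3p<j\le n).$$

Convolutions commute, so

$$r_{n+d}-\sum_kg^\circ_kr_{n-k}=r^\circ_{n+d}-\sum_kg_kr^\circ_{n-k}.$$

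Every index $n-k$ here exceeds $3p\ge2p+d$. It follows that $|r_{n+d}|\le CB^2n\delta^2$.

The forecast differs from $L_t(\theta)$ by at most $|r_{n+d}|+\|g\|_1\delta+\delta\le CB^2n\delta^2$, simultaneously for all $\theta$ and $t$. Finally,

$$B^2n\delta^2\le CvH^5(\log m)^3m^{-1/3+C\sqrt\kappa}.$$

The excess risk is at most twice the forecast error plus $1/m$, and the exceptional event adds at most $1/m$. □

### B.6 Proof of Theorem 4

(i) Take the directed cycle on $\mathbb Z_H$, started at $0$, with rate $1/(1-\cos(2\pi/H))$. The choice $f_h=\cos(2\pi h/H)$ gives

$$a(t)=e^{-t}\cos\big(t\cot(\pi/H)\big).$$

Use one shattered input, with label probability $\frac12+\frac14a(t)$. A fixed classifier has excess risk equal to half the positive part or half the negative part of $a(t)$. When $\Delta\ge2\pi\tan(\pi/H)$, complete periods cover at least half of the future window. Both parts then have average at least $c$.

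(ii) Let $N=\lceil64/\Delta\rceil$ and $r=\lceil\log m\rceil+1$. Consider the probability density on $\mathbb R/4\mathbb Z$ proportional to

$$\Big(\frac{\sin(N\pi u/4)}{N\sin(\pi u/4)}\Big)^{2r}.$$

The ratio is at least $1/2$ for $|u|\le1/N$, and its modulus is at most $2/(N|u|)$ for $|u|\le2$. So the mass outside $[-\Delta/4,\Delta/4]$ is at most $4(16/(N\Delta))^{2r-1}\le1/m$.

Let $a$ be the convolution of this density with the indicator of $[1+\Delta/4,3]$. Then $0\le a\le1$. Also, $a\le1/m$ on $[0,1]$ and $a\ge1-1/m$ on $[1+\Delta/2,2]$.

The function $a$ is a trigonometric polynomial of degree at most $rN$. So the drifts of Lemma 8 satisfy a linear differential equation with constant coefficients of order at most $2rN+1$. This order is at most $H$ when $\Delta\ge C\log m/H$. Lemma 8 gives average excess risk at least $1/32$. □
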